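# Explaining Every Classifier with a Linear Bottleneck in Incremental Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marques-Silva et al. [21] showed that a smallest PI-explanation of a linear classifier can be found in polynomial time, and that all PI-explanations can be listed with polynomial delay. This paper shows that most of this tractability survives an arbitrary nonlinearity. Let $\tau(\mathbf e)=g(W\mathbf e)$, where the $n$ features range over intervals, $W$ has $r$ rows, and $g$ is any function. Given a verifier and any $\ell$ PI-explanations, we find another one, or prove that none exists, in $(\ell+1)^{O(r)}(n+1)^{O(r^2)}$ steps. The exponent of $\ell$ is optimal up to a constant factor. Moreover, we approximate a smallest PI-explanation within a factor $r$ when the instance is the center of the feature space, and within $O(r^2\log(2r\cdot\mathrm{opt}))$ in general. For fixed $r$, the verifier itself runs in polynomial time when $g$ is a tree ensemble, a nearest-neighbor classifier, or a ReLU network of fixed depth.

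## 1 Introduction

Methods for explaining Machine Learning (ML) models are either heuristic or formal, and only the formal ones prove what they report. The central formal notion is the PI-explanation [25], also called an abductive explanation [16]. It is an inclusion-minimal set of features whose values force the prediction. With a verifier, one such set is easy to find. Finding a short one, or listing all of them, is much harder. For neural networks, deciding the smallest size is $\Sigma_2^p$-complete [4]. The general enumeration method [15] has no polynomial bound on the work needed to reach the next PI-explanation.

For linear classifiers, including Naive Bayes Classifiers (NBCs), Marques-Silva et al. [21] solved both problems by sorting the features, and they asked which extensions remain tractable. Later work has studied scores that are sums of terms with few features each. This includes a dichotomy for finding one explanation [12], and algorithms for smallest explanations of neural additive models [5, 24]. For general networks, Bassan and Katz [6] certify an approximation ratio for each instance, without bounding that ratio in advance.

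In contrast, this paper lets all features interact through an arbitrary function. We assume only that the classifier reads its real-valued input through $r$ linear forms. A linear classifier has $r=1$. Other examples are a neural network whose first hidden layer has $r$ neurons, and any model trained on $r$ principal components. We obtain three results.

First, a smallest PI-explanation can be approximated within a factor that does not depend on the number of features or on the nonlinear part of the model (Theorems 1 and 2). Second, for every fixed $r$, the PI-explanations can be enumerated in incremental polynomial time (Theorem 3). This is the main result. Third, the exponent of the enumeration and the approximation ratio must both grow at least linearly with $r$ (Theorem 4).

The closest enumeration results concern monotone linear inequalities and hypergraphs. The minimal solutions of a conjunction of monotone linear inequalities can be listed in incremental quasi-polynomial time [7]. This extends to disjunctions of bounded degree, whereas unbounded disjunctions make the problem NP-hard [18]. For the classifiers studied here, sufficiency involves unbounded conjunctions and unbounded disjunctions. Mary [22] lists the minimal transversals of an explicit hypergraph of bounded VC dimension in incremental polynomial time. Our hypergraphs are implicit, and their VC dimension is unbounded already for $r=1$. Some restriction on the classifier is needed, since general transversal enumeration has no output-polynomial algorithm under the Exponential Time Hypothesis (ETH) [19].

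Section 2 fixes the notation. Section 3 defines bottleneck classifiers and presents the algorithms. Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in Appendix A.

## 2 Preliminaries

**Explanations of ML models.** The features are indexed by $\mathcal E=\{1,\dots,n\}$, and feature $j$ takes any real value $e_j\in[\lambda_j,\mu_j]$. The feature space $\mathbb E$ is the product of these intervals. A classifier is a map $\tau:\mathbb E\to\mathcal K$ into a finite set of classes. We fix an instance $\mathbf a\in\mathbb E$. All numerical inputs are rational.

A set $P\subseteq\mathcal E$ is *sufficient* if $\tau(\mathbf e)=\tau(\mathbf a)$ for every $\mathbf e\in\mathbb E$ that agrees with $\mathbf a$ on $P$. A *PI-explanation* is an inclusion-minimal sufficient set. We write $M$ for the number of PI-explanations and $\mathrm{opt}$ for their smallest size.

A set $Q$ is *safe* if $\mathcal E\setminus Q$ is sufficient, and *unsafe* otherwise. Thus $Q$ is unsafe exactly when it meets every PI-explanation. The minimal unsafe sets are the *contrastive explanations* [15].

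**Verifiers and enumeration.** A *verifier* decides whether a given set $P$ is sufficient. If it is not, the verifier returns a counterexample $\mathbf e$. Only Theorem 2 uses the counterexamples. There they are assumed rational, and their length counts as part of the input size. The procedure $\mathsf{Shrink}(P)$ turns a sufficient set into a PI-explanation by trying to delete each feature once, which takes $|P|$ verifier calls.

An enumeration runs in *incremental polynomial time* if, after $\ell$ outputs, it gives the next output or stops within time polynomial in $\ell$ and the input size.

**Spanners.** A *spanner* of a finite family of vectors in $\mathbb R^r$ is a subfamily of at most $r$ vectors that generates every vector of the family with coefficients in $[-1,1]$. By Cramer's rule, a maximum-volume basis chosen from the family is a spanner. These are the barycentric spanners of [3].

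We write $x^+=\max(x,0)$, $x^-=\max(-x,0)$ and $[m]=\{1,\dots,m\}$.

**Running Example.** Let $\mathbb E=[-1,1]^4$ and $\mathbf a=\mathbf 0$, and put
$$y_1=3e_1+2e_2+e_3-e_4,\qquad y_2=e_3+e_4 .$$
The classifier predicts $\ominus$ if $y_1\ge2$ and $y_2\ge2$, and $\oplus$ otherwise. Reaching $\ominus$ requires $e_3=e_4=1$ and $3e_1+2e_2\ge2$. Hence the PI-explanations are $\{3\}$, $\{4\}$ and $\{1,2\}$.

## 3 Explaining Bottleneck Classifiers

This section defines the classifiers, then treats small explanations, and finally treats enumeration.

### 3.1 Bottleneck Classifiers

A *bottleneck classifier* (BC) of *width* $r\ge1$ has the form
$$\tau(\mathbf e)=g(W\mathbf e),$$
where $W$ is an $r\times n$ matrix with columns $w_1,\dots,w_n$. The *head* $g:\mathbb R^r\to\mathcal K$ is arbitrary. It need not be monotone, and its decision regions need not be convex, closed or connected.

**Reducing other classifiers to BCs.** Besides the examples of Section 1, three families have small width.

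1. Any vote, boosted combination or stacking of $r$ linear classifiers has width $r$.

2. Suppose that all but $u$ neurons of a ReLU network are always active or always inactive on $\mathbb E$. Replace these stable neurons by the identity or by zero. The input of each remaining neuron, and each score difference, is then an affine form in $\mathbf e$ plus a linear combination of outputs of earlier remaining neurons. So the network has width $u+|\mathcal K|-1$, whatever its size.

3. Consider an NBC, or an extended linear classifier of [21], with any number of classes and with ties broken by a fixed priority. Its features may be categorical. For each rival class $c$, let $\Gamma^c$ be the margin over $c$ at $\mathbf a$, and let $\delta_j^c\ge0$ be the largest loss of that margin that feature $j$ can cause. A set $Q$ is safe iff $\sum_{j\in Q}\delta_j^c<\Gamma^c$ for all $c$, with $\le$ where the prediction wins ties. These are the safe sets of a BC of width $|\mathcal K|-1$ on $[0,1]^n$, with instance $\mathbf 0$ and columns $w_j=(\delta_j^c)_c$.

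In the second family, a verifier solves linear programs for each of the $2^u$ activation patterns. In the third, it checks the stated inequalities. The usual heads also have efficient verifiers.

**Proposition 1.** *For fixed $r$, a BC has a polynomial-time verifier if its head is an ensemble of decision trees with linear splits, a Euclidean nearest-neighbors classifier, or a ReLU network of fixed depth.*

### 3.2 Explaining BCs

Freeing feature $j$ moves $W\mathbf e$ along the segment
$$K_j=\{(x-a_j)w_j:\lambda_j\le x\le\mu_j\},$$
which contains $0$. Freeing a set $Q$ moves it within the Minkowski sum $Z(Q)=\sum_{j\in Q}K_j$. Let $B=\{y:g(W\mathbf a+y)\ne\tau(\mathbf a)\}$. Then
$$Q\text{ is unsafe}\iff Z(Q)\cap B\neq\emptyset .\tag{1}$$

For a direction $\theta\in\mathbb R^r$, define
$$h_j(\theta)=\max_{v\in K_j}\theta\cdot v,\qquad R(\theta)=\{j\in\mathcal E:h_j(\theta)\ge1\}.$$
Each $h_j$ is nonnegative, positively homogeneous and subadditive. We call $R(\theta)$ a *range*.

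For a linear classifier only one direction matters. The values $h_j$ in that direction are the $\delta_j$ of [21], and its multiples give prefixes of the sorted order as ranges. For $r\ge2$, each direction orders the features differently, and the head decides which directions matter.

**Centered case.** Suppose first that $\mathbf a$ is the center of $\mathbb E$. This holds when explanations are taken relative to an $\ell_\infty$ ball around the instance, as is common for neural networks [27]. Then $K_j$ has endpoints $\pm u_j$, where $u_j=(\mu_j-a_j)w_j$.

We sort by volume instead of by length. Discard the features with $u_j=0$. Let $I_1$ index a spanner of the remaining vectors $u_j$. Remove it, let $I_2$ index a spanner of what is left, and continue. Once no feature is left, all further layers are empty. Such peeling is a standard device for robust coresets [1].

**Theorem 1.** *If $\mathbf a$ is the center of $\mathbb E$, then $I_1\cup\dots\cup I_{\mathrm{opt}}$ is sufficient, for every head $g$. Hence $\lceil\log_2(n+1)\rceil$ verifier calls find a sufficient set of size at most $r\cdot\mathrm{opt}$.*

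The layers do not depend on $g$, and exhaustive search computes them in polynomial time for fixed $r$. For a linear classifier, the procedure is the greedy algorithm of [21].

*Example 1.* In the running example we may take $I_1=\{1,3\}$, whose determinant is $3$. This layer is sufficient, and it shrinks to $\{3\}$. Sorting the vectors by length would give $\{1,2\}$.

**General case.** For an arbitrary instance, we learn from counterexamples which features to fix. Algorithm 1 follows the reweighting scheme for geometric hitting sets [9], with a different update. A counterexample $\mathbf e$ gives displacements $v_j=(e_j-a_j)w_j$. For $j\in A\subseteq\mathcal E$, define
$$\sigma(j,A)=\max\Big\{\theta\cdot v_j:\ \sum_{i\in A}|\theta\cdot v_i|\le1\Big\}\in[0,1].$$
This linear program computes a sensitivity in the sense of [20]. Measuring it against a random sample is an idea taken from [11].

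The algorithm receives a guess $\kappa\ge1$ for $\mathrm{opt}$. Put
$$L=\lceil16r\ln(129\Lambda)\rceil,\qquad D=2(L+10),$$
where $\Lambda$ is the least power of two for which $\Lambda\ge32\kappa rD$. Then $\Lambda=O(r^2\kappa\log(2r\kappa))$.

```text
Algorithm 1: Finding a small explanation

ω_j ← 1 for every j
repeat
    p_j ← min(1, Λ·ω_j / (ω_1 + … + ω_n)) for every j
    draw S, taking each j independently with probability p_j
    if S is sufficient then
        if |S| ≤ 8Λ then return Shrink(S)
    else
        e ← a counterexample for S
        v_j ← (e_j − a_j)·w_j for every j
        draw T, taking each j independently with probability p_j / D
        for every j, double ω_j with probability σ(j, T ∪ {j})
```

**Theorem 2.** *If $\kappa\ge\mathrm{opt}$, then Algorithm 1 stops after at most $8(\kappa\log_2n+1)$ rounds in expectation. Consequently, a randomized algorithm finds, with probability at least $1/2$, a PI-explanation within a factor $O(r^2\log(2r\cdot\mathrm{opt}))$ of the smallest. Its time and its number of verifier calls are polynomial even when $r$ is part of the input.*

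**Enumerating explanations in incremental polynomial time.** Call a set $R(\theta)\cup F$ with $|F|\le4r$ a *patch*. The enumeration rests on the following lemma. Inside a suitable patch, an unsafe set is almost determined by $r$ sufficient sets.

**Lemma 1.** *Let $Q$ be unsafe and let $J\subseteq Q$. For each $i\in J$, let $P_i$ be a sufficient set with $P_i\cap Q=\{i\}$. Then there are a patch $U\supseteq J$ and a set $I\subseteq J$ with $|I|\le r$ such that $Q\cap U$ and $U\setminus\bigcup_{i\in I}P_i$ differ in at most $3r$ features.*

**Corollary 1.** *A BC of width $r$ has at most $(M+1)^r(2n+1)^{8r}$ contrastive explanations.*

Combined with hypergraph dualization [14], a bound of this kind gives quasi-polynomial total time, as in [7]. Polynomial time needs a further argument.

Let $\mathcal L$ be a list of $\ell$ known PI-explanations. A *hitting set* is a set that meets every member of $\mathcal L$. The list is incomplete exactly when some minimal hitting set is safe. We search for such a set by deciding the features in the order $1,\dots,n$.

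Suppose that $X\subseteq[m]$ has been chosen after $m$ steps, and let $J\subseteq X$. A *certificate* for $J$ is a choice of sets $P_i\in\mathcal L$, one for each $i\in J$, such that $P_i\cap X=\{i\}$ and
$$Q=X\cup\Big(\{m+1,\dots,n\}\setminus\bigcup_{i\in J}P_i\Big)\tag{2}$$
is a hitting set. For $J=X$, this is the subtransversal criterion of Boros, Gurvich and Hammer [8], which is too costly to test for large $X$. As in [22], we test it only on small sets. We use the sets with $|J|\le k$, where $k=O(r)$ is fixed in Appendix A.4.

```text
Algorithm 2: Finding the next explanation

𝒳_0 ← {∅}
for m = 1, …, n do
    𝒳_m ← ∅
    for each X of the form X' or X' ∪ {m}, with X' in 𝒳_(m−1), do
        if every J ⊆ X with |J| ≤ k has a certificate then
            for each such J, including J = ∅, do
                Q ← the set (2) of one certificate for J
                if Q is safe then return Shrink(ℰ \ Q)
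            add X to 𝒳_m
return "the list is complete"
```

**Theorem 3.** *For every BC of width $r$ and every list of $\ell$ PI-explanations, Algorithm 2 returns a new PI-explanation or correctly reports that none exists. It uses*
$$(\ell+1)^{O(r)}(n+1)^{O(r^2)}$$
*steps and verifier calls. In particular, for fixed $r$, the PI-explanations of all the classifiers in Proposition 1 can be enumerated in incremental polynomial time.*

The algorithm is deterministic, and it never reads $W$ or $g$. It needs only $r$ and the yes/no answers of the verifier.

The work lies in bounding $|\mathcal X_m|$, since many of its members may be dead ends. By Lemma 1, any $k$ features of a surviving set $X$ lie in a patch on which $X$ has a short description. A minimax argument, in the manner of Alon and Kleitman [2] and of Moran and Yehudayoff [23], then gives $O(r)$ such patches, with every feature of $X$ in at least half of them. Shearer's inequality [10] converts this overlap into an exponent of $\ell$ that is linear in $r$.

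*Example 2.* Take $\mathcal L=\{\{3\},\{4\}\}$ in the running example. For $m=1$, the set $\{1\}$ has no certificate. The set $\emptyset$ survives, because $Q=\{2,3,4\}$ is unsafe. For $m=2$, the set $\emptyset$ gives the safe set $Q=\{3,4\}$, and the algorithm returns $\{1,2\}$.

## 4 Lower Bounds

This section examines how far the guarantees of Section 3 can be improved.

**Theorem 4.**

(a) *For every $r\ge2$, a deterministic algorithm that enumerates the PI-explanations of all BCs of width $r$, and that accesses $g$ only through a verifier, needs at least $(M/(r-1))^{r-1}$ calls in the worst case. This holds for arbitrarily large $M$, with $n=O(r\log M)$ and with $W$ known.*

(b) *Under ETH, there is a constant $c>0$ such that, for every fixed $r\ge2$, no algorithm enumerates the PI-explanations in total time $M^{cr}$ times a polynomial in the input size. This holds even if $g$ is a given ReLU network with two hidden layers and $O(r)$ neurons.*

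(c) *For every odd $r\ge7$ and every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{opt}$ within $(r-3)/2-\varepsilon$, even if $g$ is a decision tree.*

(d) *Unless $\mathrm P=\mathrm{NP}$, contrastive explanations cannot be enumerated in output-polynomial time, even if $r=4$ and $g$ is a decision tree.*

**Delay and exponent.** Parts (a) and (b) show that the exponent $O(r)$ in Theorem 3 has the right order. They also show that incremental polynomial time cannot be improved to polynomial delay. With verifier access this holds for all $r\ge3$. For explicit networks it holds under ETH for all large fixed $r$.

**Abductive versus contrastive explanations.** By part (d), Theorem 3 has no counterpart for contrastive explanations, although the two families are the minimal hitting sets of each other.

**Real-valued features.** An arbitrary head requires features that range over intervals. On Boolean features, every function has width one, through the form $\sum_j2^je_j$.

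## 5 Conclusions

A bounded number of linear forms is enough to make PI-explanations enumerable and approximable, whatever the classifier does with those forms. The enumeration exponent is $\Theta(r)$ in the number of explanations. The approximation ratio does not depend on the number of features.

These are worst-case results. The algorithms have not been implemented, and the constants in Theorem 3 are large. Two quantitative questions remain open. One is whether the factor $n^{O(r^2)}$ can be lowered to $n^{O(r)}$. The other is the best approximation ratio for general instances, which lies between $\Omega(r)$ and $O(r^2\log(2r\cdot\mathrm{opt}))$.

## A Appendix

### A.1 Tools

We use the minimax theorem for finite games and two further published results.

**Fact 1 (Vapnik and Chervonenkis [26]).** There is an absolute constant $c_0$ with the following property. Let a family of subsets of a finite set have VC dimension at most $d\ge1$, let $\pi$ be a probability distribution on the set, and let $k\ge c_0d$. Then there is a sequence of $k$ points in the support of $\pi$ such that, for every member $U$ of the family, the fraction of the sequence lying in $U$ is within $1/4$ of $\pi(U)$.

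**Fact 2 (Shearer's inequality [10]).** Let $\mathcal F$ be a family of subsets of a finite set $V$. If every element of $V$ lies in at least $q$ of the sets $U_1,\dots,U_k$, then
$$|\mathcal F|^q\le\prod_{i=1}^k|\{X\cap U_i:X\in\mathcal F\}| .$$

Put $\beta_r(m)=\sum_{i\le r}\binom mi$. Then $\beta_r(m)\le(m+1)^r$, and $\beta_r(m)\le(3m/r)^r$ for $m\ge r$. The *dual* of the family of patches has the patches as its points, and has one set $\{U:j\in U\}$ for each feature $j$.

**Lemma 2.** *The ranges have at most $\beta_r(2m)$ distinct intersections with any set of $m$ features. There are at most $(2n+1)^{5r}$ patches. The family of patches and its dual both have VC dimension less than $25r$.*

*Proof.* For vectors $x_1,\dots,x_m\in\mathbb R^r$, consider the sets $\{i:\theta\cdot x_i\ge1\}$ as $\theta$ varies. Multiplying $\theta$ by a factor slightly above $1$ keeps this set and removes all equalities. So the number of these sets is at most the number of open cells in an arrangement of $m$ hyperplanes, which is at most $\beta_r(m)$.

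A feature $j$ lies in $R(\theta)$ iff one of the two endpoints $x$ of $K_j$ has $\theta\cdot x\ge1$. This proves the first claim. The number of patches is therefore at most $(2n+1)^r(n+1)^{4r}$.

The number of intersections of patches with a set of $25r$ features is at most
$$\beta_r(50r)\,\beta_{4r}(25r)\le\big(150\cdot(75/4)^4\big)^r<2^{25r}.$$
So no such set is shattered.

For the dual, take $25r$ patches $R(\theta_i)\cup F_i$. At most $100r^2$ features lie in some $F_i$. For any other feature, the patches containing it are determined by the sets $\{i:\theta_i\cdot x\ge1\}$ of its two endpoints $x$. By the first paragraph, with the roles of $\theta$ and $x$ exchanged, there are at most $\beta_r(25r)\le75^r$ such sets. The number of membership patterns is thus at most $75^{2r}+100r^2<2^{25r}$. ∎

**Lemma 3.** *Let $v_j\in K_j$ for $j\in\mathcal E$ satisfy $\sum_jv_j\in B$, and let $P$ be sufficient. Then some $\eta\in\mathbb R^r$ satisfies*
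$$\sum_{j\in P}\eta\cdot v_j>\sum_{j\notin P}\big(h_j(\eta)-\eta\cdot v_j\big).\tag{3}$$
*Each term on the right is at least $(\eta\cdot v_j)^-\ge0$, and it equals $h_j(\eta)$ when $v_j=0$.*

*Proof.* By (1), the point $b=\sum_jv_j$ lies outside the compact convex set $Z(\mathcal E\setminus P)$. Strict separation gives $\eta$ with $\eta\cdot b>\sum_{j\notin P}h_j(\eta)$, which is (3). The bound on the terms follows from $h_j(\eta)\ge\max(0,\eta\cdot v_j)$. ∎

### A.2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* For fixed $r$, an arrangement of $N$ hyperplanes in $\mathbb R^r$ has $O(N^r)$ relatively open faces. They can be listed in polynomial time, each with a rational point. In each case we construct polynomially many hyperplanes such that $g$ is constant on every face.

For trees, take the splits. For nearest neighbors, take the bisectors of all pairs of distinct training points. For a ReLU network, proceed layer by layer. On each face of the current arrangement, the input of each neuron of the next layer is affine, and we add its zero set if it is a hyperplane. At the end, do the same for the differences of the class scores. Each layer increases the number of hyperplanes polynomially, and the depth is fixed.

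Now evaluate $g$ at the point of each face. For each face whose class is not $\tau(\mathbf a)$, test whether some $\mathbf e\in\mathbb E$ agrees with $\mathbf a$ on $P$ and has $W\mathbf e$ in that face. This is a system of strict and non-strict linear inequalities, which linear programming solves. ∎

*Proof of Theorem 1.* Let $P^*$ be a smallest PI-explanation, and let $P=I_1\cup\dots\cup I_{\mathrm{opt}}$. By minimality, $P^*$ contains no feature with $u_j=0$.

The layers are disjoint, so at most $|P^*\cap P|$ of these $\mathrm{opt}$ layers meet $P^*$. Hence at least $|P^*\setminus P|$ of them avoid $P^*$. Assign to each $j\in P^*\setminus P$ a different layer $I$ that avoids $P^*$.

Feature $j$ was still present when $I$ was chosen. So $u_j$ is a combination of the $u_i$, $i\in I$, with coefficients in $[-1,1]$, and therefore $K_j\subseteq Z(I)$. Summing over $j$ gives $Z(P^*\setminus P)\subseteq Z(P\setminus P^*)$. Adding $Z(\mathcal E\setminus(P\cup P^*))$ to both sides gives
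$$Z(\mathcal E\setminus P)\subseteq Z(\mathcal E\setminus P^*).$$
By (1), $P$ is sufficient. Binary search finds the shortest sufficient prefix of the layers, and this prefix has at most $r\cdot\mathrm{opt}$ features. ∎

### A.3 Proof of Theorem 2

Fix a sufficient set $P^*$ with $|P^*|\le\kappa$, and consider one round with given weights. Write $p(A)=\sum_{j\in A}p_j$, so that $p(\mathcal E)\le\Lambda$. Call $S$ *typical* if $|S|\le8\Lambda$ and
$$p(A)\le8|S\cap A|+L\qquad\text{for every set }A=R(\theta)\setminus P^*.\tag{4}$$

**Step 1: $S$ is typical with probability at least $3/4$.** By Markov's inequality, $|S|>8\Lambda$ has probability at most $1/8$. For (4) we use the double sampling argument of [26].

Let $S'$ be an independent copy of $S$. Let $E$ be the event that some $A=R(\theta)\setminus P^*$ satisfies
$$|S'\cap A|\ge4|S\cap A|+L/2.\tag{5}$$
If $A$ violates (4), then $p(A)>8$. Chebyshev's inequality then gives $|S'\cap A|\ge p(A)/2$ with probability at least $1/2$, and this implies (5). So (4) fails with probability at most $2\Pr[E]$.

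Condition on $S\cap S'$ and on the symmetric difference $Y$ of $S$ and $S'$. Each element of $Y$ belongs to $S$ or to $S'$ according to an independent fair coin. Let $y=|A\cap Y|$. Then $\Delta=|S'\cap A|-|S\cap A|$ is a sum of $y$ independent signs, and it depends on $A$ only through $A\cap Y$.

Inequality (5) implies $\Delta\ge L/2$ and $y\le\Delta+2|S\cap A|\le2\Delta$. Hence $y\ge1$ and $\Delta\ge\sqrt{yL}/2$. For a fixed set $A\cap Y$, Hoeffding's inequality bounds the probability of this by $\exp(-L/8)$.

Since the expectation of $|Y|$ is at most $2\Lambda$, we have $\Pr[|Y|>64\Lambda]\le1/32$. When $|Y|\le64\Lambda$, Lemma 2 allows at most $(129\Lambda)^r$ sets $A\cap Y$. Thus
$$\Pr[E]\le\tfrac1{32}+(129\Lambda)^r\exp(-L/8)\le\tfrac1{16}.$$
So (4) fails with probability at most $1/8$, which completes the step.

**Step 2: the total weight grows slowly.** Fix any insufficient $S$ and its counterexample. We first show that
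$$\sum_{j\in A}\sigma(j,A)\le r\qquad\text{for every }A\subseteq\mathcal E.\tag{6}$$
Let $\theta_j$ attain $\sigma(j,A)$, and let $I$ index a spanner of the $\theta_j$. Then $\sigma(j,A)\le\sum_{i\in I}|\theta_i\cdot v_j|$. Summing over $j\in A$ gives at most $|I|\le r$.

Put $\gamma_j=\sigma(j,T\cup\{j\})$. This value is independent of the event $j\in T$. By (6),
$$\sum_j\frac{p_j}{D}\,\mathrm E[\gamma_j]=\mathrm E\Big[\sum_{j\in T}\sigma(j,T)\Big]\le r .$$

Let $\Omega=\sum_j\omega_j$. If $p_j=1$, then $j\in S$, so $v_j=0$ and $\gamma_j=0$. For every other feature, $\omega_j/\Omega=p_j/\Lambda$. The expected relative increase of $\Omega$ is therefore at most $rD/\Lambda$. Since $\log_2(1+x)\le2x$, the expected increase of $\kappa\log_2\Omega$ is at most $2\kappa rD/\Lambda\le1/16$.

**Step 3: the weights in $P^*$ grow quickly.** Suppose that $S$ is typical and insufficient. Apply Lemma 3 to $P^*$, and scale $\eta$ so that $\sum_{j\in P^*}|\eta\cdot v_j|=1$. As $v_j=0$ on $S$, inequality (3) gives
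$$\sum_{j\in S\setminus P^*}h_j(\eta)<1,\qquad\sum_{j\notin P^*}(\eta\cdot v_j)^-<1 .$$
Integrating (4) over the ranges $R(\eta/x)$, $0<x\le1$, gives
$$\sum_{j\notin P^*}p_j\min(1,h_j(\eta))\le8\sum_{j\in S\setminus P^*}\min(1,h_j(\eta))+L\le L+8 .$$
We have $|\eta\cdot v_j|\le h_j(\eta)+(\eta\cdot v_j)^-$ and $p_j\le1$. Adding the negative parts and the features of $P^*$ therefore yields
$$\sum_{j\in\mathcal E}p_j\min(1,|\eta\cdot v_j|)\le L+10=D/2 .$$

By Markov's inequality, $\sum_{j\in T}\min(1,|\eta\cdot v_j|)<1$ with probability at least $1/2$. In that case no term is truncated, so $\sum_{j\in T}|\eta\cdot v_j|<1$. For each $j\in P^*$, the vectors $\pm\eta/2$ are then feasible in the definition of $\sigma(j,T\cup\{j\})$. Hence $\gamma_j\ge|\eta\cdot v_j|/2$, and $\sum_{j\in P^*}\gamma_j\ge1/2$. The expected increase of $\sum_{j\in P^*}\log_2\omega_j$ is thus at least $1/4$.

**Step 4: the number of rounds.** While the algorithm runs, let
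$$\Psi=1+\kappa\log_2\Omega-\sum_{j\in P^*}\log_2\omega_j\ \ge1 ,$$
and let $\Psi=0$ once it has stopped. A typical sufficient $S$ stops the algorithm and lowers $\Psi$ by at least $1$. A typical insufficient $S$ lowers it by at least $1/4-1/16$ in expectation. Any other $S$ raises it by at most $1/16$ in expectation.

Each round therefore lowers $\Psi$ by at least $\frac34\cdot\frac14-\frac1{16}=\frac18$ in expectation. Initially $\Psi=1+\kappa\log_2n$, which gives the stated bound on the number of rounds.

Finally, we remove the guess. If $\emptyset$ is sufficient, return it. Otherwise try the powers of two $\kappa<2n$ in increasing order, each for $\lceil16(\kappa\log_2n+1)\rceil$ rounds, and stop at the first success. If all trials fail, return $\mathsf{Shrink}(\mathcal E)$. By Markov's inequality, with probability at least $1/2$ the search succeeds with some $\kappa<2\,\mathrm{opt}$. The output then has at most $8\Lambda=O(r^2\,\mathrm{opt}\log(2r\cdot\mathrm{opt}))$ features. Apart from the final shrinking, each round uses one verifier call and at most $n$ linear programs. ∎

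### A.4 Proofs of Lemma 1, Corollary 1 and Theorem 3

*Proof of Lemma 1.* If $J=\emptyset$, take $U=R(0)=\emptyset$ and $I=\emptyset$. Otherwise, by (1), choose $v_j\in K_j$ with $\sum_jv_j\in B$ and with $v_j=0$ for $j\notin Q$.

For $i\in J$, apply Lemma 3 to $P_i$. Since $P_i\cap Q=\{i\}$, the left side of (3) is $\eta\cdot v_i$, and it is positive. After scaling, we obtain a vector $\eta_i$ with
$$\eta_i\cdot v_i=1,\qquad\sum_{j\in\mathcal E}(\eta_i\cdot v_j)^-<1,\qquad\sum_{j\notin Q\cup P_i}h_j(\eta_i)<1.\tag{7}$$
In the middle sum, the features of $P_i$ contribute zero.

Let $I\subseteq J$ index a spanner of the $\eta_i$, and put
$$\theta=2\sum_{i\in I}\eta_i,\qquad P_I=\bigcup_{i\in I}P_i .$$

For $j\in J$, the spanner property gives $1=\eta_j\cdot v_j\le\sum_{i\in I}|\eta_i\cdot v_j|$. With $s_j=\sum_{i\in I}(\eta_i\cdot v_j)^-$, it follows that
$$h_j(\theta)\ge\theta\cdot v_j=2\sum_{i\in I}|\eta_i\cdot v_j|-4s_j\ge2-4s_j .$$
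So every $j\in J\setminus R(\theta)$ has $s_j>1/4$. By (7), $\sum_js_j<r$, and hence $|J\setminus R(\theta)|<4r$. Therefore $U=R(\theta)\cup J$ is a patch.

It remains to compare $Q\cap U$ with $U\setminus P_I$. A feature that lies only in the first set belongs to $Q\cap P_I=I$, so there are at most $r$ of these. A feature that lies only in the second set belongs to $R(\theta)\setminus(Q\cup P_I)$. By subadditivity and (7), the number of these is at most
$$\sum_{j\notin Q\cup P_I}h_j(\theta)\le2\sum_{i\in I}\ \sum_{j\notin Q\cup P_i}h_j(\eta_i)<2r .\qquad∎$$

*Proof of Corollary 1.* A minimal unsafe set $Q$ is a minimal set meeting all PI-explanations. So each $i\in Q$ has a PI-explanation $P_i$ with $P_i\cap Q=\{i\}$. Apply Lemma 1 with $J=Q$. Then $Q=Q\cap U$ is determined by a patch, at most $r$ PI-explanations, and at most $3r$ features. By Lemma 2, there are at most $(2n+1)^{5r}(M+1)^r(n+1)^{3r}$ such descriptions. ∎

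*Proof of Theorem 3.* Let $k$ be the least even integer with $k\ge25c_0r$.

**Correctness.** Suppose that the algorithm finds a safe hitting set $Q$. Then $\mathcal E\setminus Q$ is sufficient and contains no member of $\mathcal L$. So $\mathsf{Shrink}$ returns a new PI-explanation.

Conversely, suppose that some PI-explanation $P$ is not in $\mathcal L$. By minimality, $P$ contains no member of $\mathcal L$, so $\mathcal E\setminus P$ is a safe hitting set. It contains a minimal hitting set $H$, which is also safe. Each $i\in H$ has a set $P_i\in\mathcal L$ with $P_i\cap H=\{i\}$.

For $X=H\cap[m]$ and any $J\subseteq X$, these sets form a certificate, because the set (2) contains $H$. By induction on $m$, the algorithm either returns earlier or reaches $X=H$ at level $n$. There the set (2) is $H$ itself, which is safe. So the algorithm returns an explanation.

**The size of $\mathcal X_m$.** Fix $m$. Say that a patch $U$ *fits* a set $X\subseteq[m]$ if there are at most $r$ members of $\mathcal L$, with union $P'$, such that $X\cap U$ and $(U\cap[m])\setminus P'$ differ in at most $3r$ features. For a fixed patch $U$, the sets that it fits have at most
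$$N=(\ell+1)^r(n+1)^{3r}\tag{8}$$
distinct intersections with $U$.

Let $X\ne\emptyset$ be any set added to $\mathcal X_m$, and let $J\subseteq X$ with $|J|\le k$. The algorithm found a certificate for $J$ whose set $Q$ is unsafe. By (2), we have $Q\cap[m]=X$ and $P_i\cap Q=\{i\}$ for $i\in J$. Applying Lemma 1 and intersecting with $[m]$ gives:
$$\text{every }J\subseteq X\text{ with }|J|\le k\text{ lies in a patch that fits }X.\tag{9}$$

Let $\pi$ be any probability distribution on $X$. By Lemma 2 and Fact 1, some sequence of $k$ features of $X$ approximates $\pi(U)$ within $1/4$ for every patch $U$. By (9), a patch $U$ that fits $X$ contains the whole sequence. This patch has $\pi(U)\ge3/4$.

Since $\pi$ was arbitrary, the minimax theorem gives a distribution $\rho$ on the patches that fit $X$ such that
$$\Pr_{U\sim\rho}[j\in U]\ge3/4\qquad\text{for every }j\in X .$$
Apply Fact 1 again, now to $\rho$ and the dual family. We obtain a sequence $\mathbf U=(U_1,\dots,U_k)$ of patches that fit $X$, such that every $j\in X$ lies in at least $k/2$ of them. Assign one such sequence to each $X$.

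Now fix a sequence $\mathbf U$. Let $\mathcal F$ be the family of sets $X$ to which it is assigned, and let $V$ be the set of features that lie in at least $k/2$ of its patches. Every member of $\mathcal F$ is a subset of $V$. Fact 2 and (8) give $|\mathcal F|^{k/2}\le N^k$, so $|\mathcal F|\le N^2$.

By Lemma 2, there are at most $(2n+1)^{5rk}$ sequences. Counting the empty set as well, at every moment of the run
$$|\mathcal X_m|\le1+N^2(2n+1)^{5rk}\le(\ell+1)^{2r}(n+1)^{O(r^2)} .$$

**Running time.** Level $m$ examines at most $2|\mathcal X_{m-1}|$ sets $X$. Each has at most $(n+1)^k$ subsets $J$ to test. For each $J$ there are at most $(\ell+1)^k$ candidate certificates, each checked in polynomial time, and there is at most one verifier call. Since $k=O(r)$, the stated bound follows.

To enumerate all PI-explanations, start from $\mathsf{Shrink}(\mathcal E)$ and call Algorithm 2 until it reports that the list is complete. ∎

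### A.5 Proof of Theorem 4

**A construction for (a) and (b).** Let $s=r-1$, and split the features into groups $G_1,\dots,G_s$ of size $2t$ each. Take $\mathbb E=[-1,1]^n$ and $\mathbf a=\mathbf 0$. For integers $z_1,\dots,z_n$, use the $r$ linear forms
$$y_0=\sum_jz_je_j,\qquad y_i=\sum_{j\in G_i}e_j\quad(1\le i\le s).$$

The base head $g_{\mathrm{base}}$ predicts $\ominus$ iff $y_i\ge t$ for all $i\ge1$. A set $Q$ is then unsafe iff it has at least $t$ features in every group. So the PI-explanations are the $(t+1)$-subsets of the single groups, and $M=s\binom{2t}{t+1}$.

For an integer $z^*$, let the head $g_{z^*}$ predict $\oplus$ iff
$$\sum_{i=1}^s(t-y_i)^++\Big(\tfrac12-|y_0-z^*|-\sum_{i=1}^s(y_i-t)^+\Big)^+>0 .$$
This is a ReLU network with two hidden layers and $O(r)$ neurons. It predicts $\ominus$ only where $g_{\mathrm{base}}$ does.

Call $Q$ *balanced* if it has exactly $t$ features in every group, and put $z(Q)=\sum_{j\in Q}z_j$. If $Q$ is unsafe for $g_{\mathrm{base}}$ and not balanced, then its indicator vector $\mathbf 1_Q$ is still classified $\ominus$ by $g_{z^*}$. If $Q$ is balanced, then $\mathbf 1_Q$ is the only point supported on $Q$ with $y_i\ge t$ for all $i\ge1$. This point is classified $\ominus$ iff $z(Q)\ne z^*$.

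Hence the safe sets of $g_{z^*}$ are those of $g_{\mathrm{base}}$, together with the balanced sets $Q$ with $z(Q)=z^*$. The two heads have the same PI-explanations iff there is no such balanced set.

**(a)** Take $z_j=2^j$, so that different sets have different sums. Run the algorithm on $g_{\mathrm{base}}$, and answer each insufficient query $P$ with the counterexample $\mathbf 1_{\mathcal E\setminus P}$.

Suppose that the complement of some balanced set $Q$ is never queried. Then all answers are also valid for $g_{z(Q)}$, which has different PI-explanations, so the algorithm errs on one of the two heads. It must therefore make at least $\binom{2t}{t}^s\ge(M/s)^s$ calls.

**(b)** Under ETH, there is $\delta>0$ such that Subset Sum with $N$ numbers of $O(N)$ bits cannot be solved in time $O(2^{\delta N})$. This follows from the sparsification lemma [17] and the standard reduction from 3-SAT.

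Given such an instance with target $z^*$, put $t=\lceil N/s\rceil$. Place at most $t$ of the numbers in each group, and set the remaining $z_j$ to zero. The sums of balanced sets are then exactly the subset sums.

On a no-instance, $g_{z^*}$ has the base list of at most $s4^t$ PI-explanations. Since $r/s\le2$, the supposed algorithm finishes on it within time $2^{4cN}\mathrm{poly}(N)$. Run it for that long, and answer "no" iff it stops with exactly the base list. For $c=\delta/5$, this contradicts ETH.

**(c)** Let $r=2d+1$ with $d\ge3$. Vertex cover in $d$-uniform hypergraphs is NP-hard to approximate within $d-1-\varepsilon$ [13]. Given such a hypergraph on $\mathcal E$, take $\mathbb E=[0,1]^n$, $\mathbf a=\mathbf 0$ and $w_j=(1,j,\dots,j^{2d})$. Let $g$ predict $\ominus$ exactly at the points $b_H=\sum_{j\in H}w_j$, for hyperedges $H$. A decision tree of polynomial size, with strict and non-strict threshold tests, recognizes this finite set one coordinate at a time.

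Suppose that $W\mathbf e=b_H$. Take the inner product with the coefficient vector of $f(x)=\prod_{i\in H}(x-i)^2$. This gives $\sum_je_jf(j)=0$, so $\mathbf e$ is supported on $H$. The vectors $w_j$, $j\in H$, are linearly independent, so $\mathbf e=\mathbf 1_H$. Thus a set is unsafe iff it contains a hyperedge, and the sufficient sets are exactly the vertex covers.

**(d)** Take an instance $z_1,\dots,z_N$ of Partition with $N\ge2$. For each $i$, create a pair of features with columns $(1,i,i^2,z_i)$ and $(1,i,i^2,-z_i)$. Let $\mathbb E=[0,1]^{2N}$ and $\mathbf a=\mathbf 0$. Let $g$ predict $\ominus$ exactly at the points
$$b_i=(2,2i,2i^2,0)\quad(1\le i\le N),\qquad b=\Big(N,\sum_ii,\sum_ii^2,0\Big).$$

As in (c), the polynomial $(x-i)^2$ shows that only the features of pair $i$ can contribute to $b_i$. The first coordinate shows that both are needed, and that no single feature is unsafe. So the $N$ pairs are contrastive explanations.

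Any other contrastive explanation contains no pair, and so it must reach $b$. The first coordinate forces it to contain one feature of every pair, each set to $1$. Such a choice reaches $b$ iff its signs solve the Partition instance.

Hence there are exactly $N$ contrastive explanations iff the instance has no solution. An output-polynomial algorithm, stopped at its time bound for $N$ outputs, would decide Partition in polynomial time. ∎
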